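# Percolation Graph Matching from $O(\log^3 n)$ Seeds on Near-Ramanujan Graphs of Degree $n^{\theta}$, $0<\theta<1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching aligns two networks by spreading marks outward from pre-matched seeds. Its original analysis assumes a random graph and random noise, and needs polynomially many seeds. Yartseva and Grossglauser conjectured that its success is due in part to a deterministic property, the compactness of the network.

We prove that a strong, spectral form of compactness suffices for a more general percolation process, and that it reduces the number of seeds to $O(\log^3 n)$. Fix $\alpha,\epsilon>0$ and let $n^\alpha\le d\le n^{1-\alpha}$. Let $G_1$ be any subgraph of a $d$-regular graph with nontrivial eigenvalues $O(\sqrt d)$, and let $G_2$ be any graph with at most $dn$ edges. From $O(\log^3 n)$ correct, uniformly random seeds, a polynomial-time algorithm finds, with high probability, an alignment that preserves as many edges as the hidden one, up to $\epsilon dn$. It also identifies all but $\epsilon n$ of the nodes whose true partner has at least $\epsilon d$ more common neighbors than every rival.

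For the same graphs and without seeds, we obtain a quasi-polynomial-time approximation of graph edit distance with additive error $\epsilon dn$.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]: Probabilistic algorithms

## 1. INTRODUCTION

An anonymized network can often be de-anonymized by aligning it with a second network on the same population. Narayanan and Shmatikov [2] showed that a small set of known pairs, the *seeds*, can be grown into such an alignment. To assess this risk, one needs to know which networks are vulnerable and how many seeds an attacker needs.

Yartseva and Grossglauser [1] studied these questions in the $G(n,p;s)$ model, where two graphs sample the edges of one Erdős–Rényi graph with probability $s$. Their percolation graph matching (PGM) algorithm matches a pair once $r$ neighboring pairs are matched. For mean degree $n^\theta$ and fixed $s$, its critical number of seeds has order $n^{1-\theta r/(r-1)}$. This is a positive power of $n$ wherever their theorems apply.

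Their experiments succeeded on social networks and failed on a geometric graph. They conjectured that success depends in part on *compactness*, which lets the seeds triangulate the other nodes.

Short distances alone cannot suffice: many copies of one graph, all joined to a hub, need a seed in almost every copy. We therefore express compactness through eigenvalues. Even then, triangulation by distances fails. In the incidence graph of a projective plane, almost all points have identical distances to any polylogarithmic set of seeds.

Our main contribution is a percolation process that overcomes this on every graph with near-optimal eigenvalues and degree between $n^\alpha$ and $n^{1-\alpha}$. It combines $L$ batches of $k$ seeds into $k^L$ weak witnesses, whose number grows faster than noise can degrade them. The seeds are the only random input. An adversary may choose the network, delete any fixed fraction of its edges, and insert as many edges as it had. Indeed, only a common subgraph of the two inputs has to be compact.

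Our second contribution follows because so few seeds can be guessed. Arora, Frieze and Kaplan [9] approximate graph edit distance within $\epsilon n^2$ in quasi-polynomial time, which is informative only for dense graphs. We obtain error $\epsilon dn$ in quasi-polynomial time when one graph is compact, in the same degree range, and the other has at most $dn$ edges. The method also bounds the automorphism groups of such compact graphs, provided that no two nodes have nearly the same neighborhood.

Section 2 reviews earlier work. Section 3 gives the algorithm, and Section 4 the model and the basic estimates. Section 5 states and proves the theorems. Section 6 applies them to several families of graphs, and Section 7 concludes.

## 2. RELATED WORK

Most guarantees for graph matching concern random graphs. Kazemi, Hassani and Grossglauser [3] reduce the seed requirement of PGM by letting unconfirmed pairs spread marks. Mossel and Xu [4] compare the seeds in large neighborhoods. At degree $n^\theta$, their bound is logarithmic when $1/\theta$ is an integer and polynomial otherwise.

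Seedless algorithms for $G(n,p;s)$ are given in [5, 6, 7]. In particular, Ding and Li [7] achieve polynomial time at polynomial degree and any fixed correlation, so we claim no improvement for that model. Ameen and Hajek [8] study random graphs with corrupted nodes. All these analyses rely on the independence of the edges.

For worst-case inputs, the scheme of [9] has error $\epsilon n^2$ and runs in time $n^{O(\epsilon^{-2}\log n)}$. Dahan, Grohe, Neuen and Novotný [10] make it polynomial for bounded VC dimension. With error $\epsilon dn$ and $d\le n^{1-\alpha}$, both time bounds are at least exponential in a power of $n$. O'Donnell, Wright, Wu and Zhou [11] show, under Feige's random 3XOR hypothesis, that noisy isomorphism of general sparse graphs is hard. They ask which classes admit robust algorithms. Babai's quasi-polynomial algorithm [12] decides exact isomorphism only.

We borrow several ideas:

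- Alternating between taking neighborhoods and intersecting with the neighborhood of a known node gives the caterpillars of Bhaskara et al. [13].
- Multiplying weak witnesses faster than their correlation decays is the principle of [7].
- Growing a structure from a few generators goes back to Miller [14].
- Our last stage adapts spectral methods for unique games [15]. The proof of Lemma 4(2) adapts the local-to-global argument of [16, 17].
- The rounding in Lemma 5 follows [9], and the final correction step follows expander decoding [18].

The new ingredients are the moment bounds for marks on deterministic graphs, the schedule that makes them effective at every degree in our range, and the confined percolation that shrinks the candidate set.

## 3. SCHEDULED PERCOLATION ALGORITHM

All graphs have $n$ nodes and are identified with their adjacency matrices. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|\cdot\|$ for the operator norm. Arrays of marks are also viewed as vectors indexed by pairs, with Euclidean norm $\|\cdot\|_2$. Eigendecompositions and convex programs are treated as exact polynomial-time operations.

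**DEFINITION 1.** A symmetric nonnegative matrix $A$ is *$(d,\lambda)$-compact* if its row sums are at most $d$ and
$$A\le \frac dn J+E\quad\text{entrywise}$$
for some symmetric $E$ with $\|E\|\le\lambda$.

A $d$-regular graph with nontrivial eigenvalues in $[-\lambda,\lambda]$ is $(d,\lambda)$-compact, and so is each of its subgraphs.

The basic algorithm receives two $(d,\lambda)$-compact graphs $A,B$, with $1<d<n$ and $\lambda\ge\sqrt d$. It also receives an accuracy $0<\delta\le 1/10$ and seeds $(v,\pi(v))$ from a hidden bijection $\pi$. Put
$$Q=\frac{6\lambda^2}{\delta^2d},\qquad \ell=\frac{\log n}{\log d}+\frac{\log n}{\log (n/d)},\qquad D=\Big\lceil\frac{\log n}{\log d}\Big\rceil,\qquad k=\lceil Q^{180\ell}\log n\rceil .$$
Then $Q\ge600$ and $\ell\ge\max(4,D)$. We assume
$$d\ge Q^{400\ell},\tag{1}$$
which implies $k<n$.

A *batch* consists of $k$ seeds that have not been used before. Its marks are
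$$\hat x=\frac nk\sum_{v\text{ in the batch}}e_ve_{\pi(v)}^{\top}.$$
There are two operations on marks:

- A *spread* replaces $Y$ by $AYB/d$. As in PGM, every pair passes its marks to the neighboring pairs.
- A *product* replaces $Y,Y'$ by $Y\circ Y'$. It retains only pairs with marks from both sources.

A *schedule* is an expression tree made of these operations. To evaluate it, we put a new batch at each leaf.

A *vote* runs $\lceil3000\log n\rceil$ independent trials, each of which passes some pairs. It returns the pairs that pass in at least $1/18$ of the trials.

For the current set $\mathcal C$ of candidate pairs, let $T$ be the symmetric matrix indexed by $\mathcal C$ with
$$T_{(i,j),(u,v)}=A_{iu}B_{jv}.$$
In Stages 2 and 3, entries of $\hat x$ outside $\mathcal C$ are dropped.

**Stage 1 (scheduled percolation).** Obtain $\mathcal C$ by a vote. A trial evaluates the schedule of Lemma 3 below. It passes the pairs with at least $\delta^b/2$ marks, where $b$ is the number of spreads in the schedule.

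**Stage 2 (confined percolation).** Replace $\mathcal C$ by the result of a vote, and do this $\lceil\log_2\log_2n\rceil$ times. A trial computes $(T/d)^D\hat x$ from a new batch and passes the pairs with at least $\delta^D/2$ marks. If there are more than $72Q^D\sqrt{n|\mathcal C|}$ such pairs, it passes none.

**Stage 3 (matching).** Delete the rows of $\mathcal C$ that contain more than $m=Q^{2D+5}$ pairs. Let $P$ project onto the eigenvectors of $T$ with eigenvalues at least $\delta d$ in absolute value. With one more batch, compute:

- the scores $\hat M=TP\hat x$;
- a fractional matching $X$ on $\mathcal C$ that minimizes $\|P(X-\hat x)\|_2$, and its rounding to a matching $\sigma$ by Lemma 5.

The guess $\hat\pi(i)$ is the candidate with the highest score in row $i$. It is arbitrary if the row is empty.

### 3.1 Variant for Arbitrary Inputs

When the inputs are not compact, we first trim each of them.

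**LEMMA 1.** *Let $G$ have at most $dn$ edges, and let $\eta\in(0,1)$. In time polynomial in $n$ and $1/\eta$, we can find a $(2d/\eta,2\lambda/\eta)$-compact subgraph $G'$ such that every $(d,\lambda)$-compact subgraph of $G$ has at most $\eta dn$ edges outside $G'$.*

PROOF. Start with load zero on every edge. By semidefinite programming, find a $(d,\lambda)$-compact weighting of maximum total weight that has weights in $[0,1]$ and is supported on the edges of load less than 1. If its total weight exceeds $\eta dn$, add it to the loads and repeat. Otherwise stop, and let $G'$ consist of the edges of load at least 1.

Loads stay below 2, so at most $2/\eta$ weightings are added. Their sum dominates $G'$, which proves compactness. The part of any $(d,\lambda)$-compact subgraph outside $G'$ is feasible in the last program, so it has at most $\eta dn$ edges. ∎

## 4. MODEL

An adversary chooses two graphs $G_1,G_2$ with at most $dn$ edges each, and a bijection $\pi$. Let $H$ be any $(d,\lambda)$-compact subgraph of $G_1$ whose edges $\pi$ maps to edges of $G_2$.

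After these choices, $a_0$ seeds $(v,\pi(v))$ are drawn, with the nodes $v$ independent and uniform. The algorithm sees the graphs, the seeds and the numerical parameters. It does not see $H$.

Let
$$M_{ij}=|\{u\in N_1(i):\pi(u)\in N_2(j)\}|,$$
where $N_1,N_2$ denote neighborhoods. This is the number of marks that PGM would give to $(i,j)$ if every node were a seed. Call $i$ *$\epsilon$-distinctive* if
$$\deg_H(i)\ge M_{ij}+\epsilon d\quad\text{for all }j\ne\pi(i).$$
When $G_1$ is compact, $H$ can contain all common edges, and the left side is then $M_{i\pi(i)}$. Some condition of this kind is needed for identification, because two unseeded nodes with equal neighborhoods cannot be told apart.

In the proofs we relabel so that $\pi$ is the identity.

### 4.1 Properties of the Mark Process

Let $A,B$ be as in Section 3. In their intersection graph, repeatedly delete nodes of degree less than $\delta d$. This removes at most $\delta dn$ edges. Let $U$ be the remaining node set. Let $W$ be the transition matrix of simple random walk on the remaining graph, extended by zeros.

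A nonnegative random vector $f$ is *$(\rho,\beta)$-bounded* if
$$\mathbb E\langle f,\psi\rangle^2\le\rho\|\psi\|_1^2+\beta\|\psi\|_2^2\quad\text{for all }\psi\ge0 .$$
In particular, $\mathbb Ef_i^2\le\rho+\beta$. This form of bound survives both operations.

**LEMMA 2.** *Let $f$ be $(\rho,\beta)$-bounded.*

1. *$Af/\sqrt d$ and $Bf/\sqrt d$ are $(d\rho+2d\beta/n,\ Q\beta)$-bounded.*
2. *$Wf$ is $(\rho+Q\beta/n,\ Q\beta/d)$-bounded.*
3. *If $f'$ is independent of $f$ and $(\rho',\beta')$-bounded, then $f\circ f'$ is $(\rho\rho',\ \rho'\beta+\rho\beta'+\beta\beta')$-bounded.*

PROOF. For $\psi\ge0$, compactness gives
$$\|A\psi\|_1\le d\|\psi\|_1,\qquad \|A\psi\|_2\le\lambda\|\psi\|_2+\frac d{\sqrt n}\|\psi\|_1,\tag{2}$$
and likewise for $B$. Hence $\|A\psi\|_2^2\le2\lambda^2\|\psi\|_2^2+2d^2\|\psi\|_1^2/n$.

For clause 1, test $f$ against $A\psi/\sqrt d$ or $B\psi/\sqrt d$. For clause 2, test it against $W^\top\psi$, and use $\|W^\top\psi\|_1\le\|\psi\|_1$ and $W^\top\psi\le A\psi/(\delta d)$.

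For clause 3, condition on $f$ and test $f'$ against $f\circ\psi$. This gives
$$\mathbb E\langle f\circ f',\psi\rangle^2\le\rho'\,\mathbb E\langle f,\psi\rangle^2+\beta'\sum_i\psi_i^2\,\mathbb Ef_i^2,$$
and the bounds on $f$ finish the proof. ∎

Put $N=\log n$, $\Delta=\log d$, $\gamma=\log Q$, $\kappa=\log k$ and $\Gamma=15\gamma N/\Delta$. A schedule has $L$ leaves and $w$ operations. We attach two further numbers to it recursively:

| schedule | $y$ | $h$ |
|---|---|---|
| leaf | $N$ | $N-\kappa$ |
| spread | $y-\Delta$ | $h-\Delta+\gamma$ |
| product | $\min(N,\,y+y')$ | $h+h'+\gamma$ |

Informally, $e^{-y}$ is the level of the marks on typical wrong pairs, and $e^{h}$ bounds the relative variance on true pairs. We want $y$ to be large compared with the size of the schedule, and $h\le0$.

**LEMMA 3.** *One can construct in polynomial time a schedule such that:*

1. *every subschedule, including the whole, has $y\ge0$ and $h\le N-\kappa+4\Gamma$;*
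2. *every proper subschedule has $h>0$;*
3. *the whole schedule has $h\le0$, $w\ge1$ and $5\gamma w\le\Gamma L\le\min(y,\,N-\Delta)$.*

We prove this in the appendix. Clause 3 implies $w,L\le\log n$.

**LEMMA 4.**

1. *If every row and column of $\mathcal C$ contains at most $n/d$ pairs, then $\|T\|\le4\lambda^2$.*
2. *If every row contains at most $m$ pairs and $2m^2\lambda\le\delta^2d$, then $P$ has rank at most $4m^2/\delta^2$.*

PROOF. (1) The norm of $T$ is attained at a nonnegative array $X$ supported on $\mathcal C$. Each row or column $\psi$ of $X$ satisfies $\|\psi\|_1\le\sqrt{n/d}\,\|\psi\|_2$. By (2),
$$\langle X,TX\rangle=\langle AX,XB\rangle\le(\lambda+\sqrt d)^2\|X\|_2^2\le4\lambda^2\|X\|_2^2 .$$

(2) Let $\Sigma$ project onto the eigenvectors with eigenvalues at least $\delta d$, and let $R$ be its rank. Let $\Sigma_{iu}$ be its block for rows $i,u$ of $\mathcal C$. Define
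$$t_i=\operatorname{tr}\Sigma_{ii},\qquad Z_{iu}=\|\Sigma_{iu}\|_F^2/\sqrt{t_it_u},$$
omitting indices with $t_i=0$, whose blocks vanish.

The matrix $Z$ is nonnegative. It is positive semidefinite, because it is obtained from $\Sigma\circ\Sigma$ by summing blocks and rescaling. Also $\operatorname{tr}Z\le\sum_it_i=R$. The AM–GM inequality and $\Sigma^2=\Sigma$ give
$$\sum_{i,u}Z_{iu}\le\sum_i\frac1{t_i}\sum_u\|\Sigma_{iu}\|_F^2\le n .$$
Compactness therefore yields $\langle A,Z\rangle\le d+\lambda R$. By Cauchy–Schwarz,
$$\delta dR\le|\langle T,\Sigma\rangle|\le m\sum_{i,u}A_{iu}\|\Sigma_{iu}\|_F\le m\Big(\langle A,Z\rangle\sum_{i,u}A_{iu}\sqrt{t_it_u}\Big)^{1/2}\le m\sqrt{(d+\lambda R)\,dR}.$$
Thus $\delta^2dR\le m^2(d+\lambda R)$, and so $R\le2m^2/\delta^2$. The same argument applies to the eigenvalues at most $-\delta d$. ∎

## 5. PERFORMANCE OF THE ALGORITHM

### 5.1 Main Theorems

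Let $C$ be a sufficiently large absolute constant. All three theorems assume
$$0<\alpha,\epsilon\le\tfrac12,\qquad n^\alpha\le d\le n^{1-\alpha},\qquad\lambda\ge\sqrt d,\qquad K:=\Big(\frac{\lambda^2}{\epsilon d}\Big)^{C/\alpha}\le d.\tag{3}$$
For fixed $\alpha,\epsilon$ and $\lambda=O(\sqrt d)$, we have $K=O(1)$.

**THEOREM 1 (FEW SEEDS).** *Assume (3) and the model of Section 4, with $a_0\ge K\log^3n$. A randomized algorithm running in time $n^{O(1)}$ achieves the following with probability $1-O(1/\log n)$.*

*(a) It guesses $\pi(i)$ correctly for all but at most $\epsilon n$ of the $\epsilon$-distinctive nodes.*

*(b) It finds a bijection that maps at least $|E(H)|-\epsilon dn$ edges of $G_1$ to edges of $G_2$.*

*(c) If $G_1$ is $(d,\lambda)$-compact and every node is $\epsilon$-distinctive, it recovers $\pi$ exactly.*

**THEOREM 2 (NO SEEDS).** *Assume (3). Let $G_1$ be $(d,\lambda)$-compact, and let $G_2$ have at most $dn$ edges. In time $\exp(O(K\log^4n))$, a randomized algorithm finds, with probability $1-O(1/\log n)$, a bijection whose number of preserved edges is within $\epsilon dn$ of the maximum. It therefore approximates the edit distance within $2\epsilon dn$.*

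*Color refinement* repeatedly splits classes of nodes according to their numbers of neighbors in each class, until no class splits.

**THEOREM 3 (NO NOISE).** *Assume (3). Let $G$ be $(d,\lambda)$-compact, with $|N(i)\setminus N(j)|\ge\epsilon d$ for all $i\ne j$. Give individual colors to $\lceil K\log^3n\rceil$ random nodes. With probability $1-O(1/\log n)$, color refinement then separates all nodes. In particular, $|\operatorname{Aut}(G)|\le\exp(O(K\log^4n))$.*

### 5.2 Proof Sketch

Choosing one seed at each leaf of a schedule determines a weighted set of nodes in each graph. The two sets are correlated, but each operation may weaken the correlation by a factor polynomial in $Q$. The marks sum over all $k^L$ choices, and $k$ is large enough to outweigh this loss.

The main difficulty is arithmetic. A spread multiplies the size of a set by about $d$. Sets that are too small to cover the graph between them can become, in one step, too large to carry information. When this happens, the construction in Lemma 3 intersects them back down to about one node each and restarts, with these nodes acting as a larger supply of noisy seeds. It shows that all restarts together cost only $O(\Gamma)$ per leaf.

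Stage 1 leaves at most $n/d$ candidates per node. Each round of Stage 2 then replaces the average number of candidates by its square root, up to a factor $Q^{D+2}$. At the end, $T$ has few large eigenvalues, and one batch is enough to estimate the marks that the full matching would produce.

### 5.3 Proofs of Theorems 1–3

We need a rounding lemma, which is also proved in the appendix. Matchings may be partial and are identified with their indicator vectors.

**LEMMA 5.** *Let $X$ be a fractional matching, and let $P$ be an orthogonal projection of rank at most $R$, where $R\ge1$. In randomized polynomial time, we can find a matching $\sigma$ in the support of $X$ with*
$$\mathbb E\|P(\sigma-X)\|_2=O(\sqrt R\,n^{1/4}\log n).$$

Let $x$ be the indicator of the true pairs $(i,i)$ in the current set $\mathcal C$.

**PROPOSITION 1.** *Under (1), the basic algorithm uses at most $Q^{200\ell}\log^3n$ seeds. With probability $1-O(1/\log n)$, it ends with the following properties.*

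1. *All but $2\delta dn$ common edges of $A$ and $B$ join two nodes whose true pairs are in $\mathcal C$.*
2. *$\|\hat M-Tx\|_2\le2\delta d\sqrt n$.*
3. *$\langle\sigma,T\sigma\rangle\ge\langle x,Tx\rangle-6\delta dn$.*

PROOF. The algorithm uses $O(\log^2n)$ batches, which gives the seed bound.

By Hoeffding's inequality, a vote keeps a pair whose passing probability is at least $1/12$, and rejects a pair whose passing probability is at most $1/36$. In each case it errs with probability at most $n^{-4}$. We exclude all such errors by a union bound.

*Stage 1: true pairs.* Let $Y$ be the marks of one trial. Evaluate the same schedule on vectors, with $\frac nk\sum_ve_v$ at each leaf, $W$ at each spread and $\circ$ at each product. Use the same batches, and call the result $z$.

For $i\in U$, induction gives
$$\mathbb Ez_i=1,\qquad Y_{ii}\ge\delta^bz_i.\tag{4}$$
The first statement uses the independence of the batches. The second holds because a spread gives $(i,i)$ the marks of all its neighbors in the remaining intersection graph, divided by $d$, and there are at least $\delta d$ of these neighbors.

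Put $\vartheta=Qe^{4\Gamma}/k$. We claim that the vector of a subschedule with $b$ spreads is $(\rho,\rho e^h)$-bounded, where $\rho=(1+\vartheta)^b$.

- A leaf is $(1,n/k)$-bounded by direct calculation.
- At a spread, use Lemma 2(2). The input satisfies $Qe^h/n\le\vartheta$ by Lemma 3(1).
- At a product, use Lemma 2(3). Since $h,h'>0$, we have $e^h+e^{h'}+e^{h+h'}\le Qe^{h+h'}$.

Now $b\le\log n$ and $e^{4\Gamma}\le Q^{60\ell}$, so $\rho\le1.1$. As $h\le0$ for the whole schedule, $\mathbb Ez_i^2\le2.2$. The Paley–Zygmund inequality gives $\mathbb P\{z_i\ge1/2\}\ge1/9$. By (4), the vote keeps $(i,i)$ for every $i\in U$.

*Stage 1: the number of candidates.* Evaluate the schedule twice more, with $\sqrt n\,e_v$ at each leaf. Here $v$ is a single uniform node for that leaf, shared by the two evaluations. Use $A/\sqrt d$ for the spreads in the first and $B/\sqrt d$ in the second, and call the results $f$ and $g$. Induction gives
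$$\mathbb EY=\mathbb E[fg^\top].$$

Both $f$ and $g$ are $(Q^we^{-y},Q^w)$-bounded. Indeed, a leaf is $(0,1)$-bounded. The claim is preserved at spreads by Lemma 2(1), because $1/n\le e^{-y}$. It is preserved at products by Lemma 2(3), because $y,y'\ge0$.

Fix a row $i$. Let $\tau=\delta^b/72$ and $S=\{j:\mathbb EY_{ij}\ge\tau\}$. By Cauchy–Schwarz,
$$\tau^2|S|^2\le\mathbb Ef_i^2\cdot\mathbb E\langle g,1_S\rangle^2\le2Q^{2w}\big(e^{-y}|S|^2+|S|\big).$$
We have $\tau^2\ge Q^{-w}/72^2$, and Lemma 3(3) gives $e^{-y}\le Q^{-5w}$. The first term on the right is therefore at most half of the left side. Hence
$$|S|\le4Q^{2w}/\tau^2\le Q^{5w}\le n/d.$$
By Markov's inequality, a pair $(i,j)$ with $j\notin S$ passes with probability at most $1/36$. Columns are treated in the same way.

So every row and column of $\mathcal C$ has at most $n/d$ pairs. The set only shrinks from here on, and $\|T\|\le4\lambda^2$ holds throughout.

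*Stage 2.* Condition on the current $\mathcal C$, and suppose that it contains $(i,i)$ for every $i\in U$. In one trial, let $z=W^D(\frac nk\sum_ve_v)$. As in (4), $\mathbb Ez_i=1$, and $(i,i)$ receives at least $\delta^Dz_i$ marks. Lemma 2(2), with $Q\le d$ and $d^D\ge n$, gives
$$\mathbb Ez_i^2\le1+DQ/k+Q^D/k\le1.1.$$
Thus $(i,i)$ reaches the threshold with probability at least $1/9$.

Since $\mathbb E\hat x=x$, the expected number of pairs that reach the threshold is at most
$$2\delta^{-D}\langle1_{\mathcal C},(T/d)^Dx\rangle\le2Q^D\sqrt{n|\mathcal C|}.$$
The trial exceeds its size limit with probability at most $1/36$. Each true pair of $U$ therefore passes with probability at least $1/12$, and the vote keeps it.

The size limit also shows that the new set has at most
$$18\cdot72\,Q^D\sqrt{n|\mathcal C|}\le Q^{D+2}\sqrt{n|\mathcal C|}$$
pairs. So in each round, the ratio $|\mathcal C|/(Q^{2D+4}n)$ is replaced by at most its square root. It starts below $n$, and at the end
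$$|\mathcal C|\le2Q^{2D+4}n\le\delta mn.$$

*Stage 3.* At most $\delta n$ rows are deleted, and they meet at most $\delta dn$ edges. Together with the definition of $U$, this proves clause 1.

We have $m\le Q^{4\ell}$ and $\lambda\le\sqrt{Qd}$. By (1), Lemma 4(2) applies, and $P$ has rank at most $R=Q^{8\ell+1}$. The seeds are independent, so
$$\mathbb E\|P(\hat x-x)\|_2^2\le\frac nk\sum_{(i,i)\in\mathcal C}P_{(i,i),(i,i)}\le\frac{nR}k .$$
By Markov's inequality, $\|P(\hat x-x)\|_2\le\sqrt n/Q$ with probability at least $1-1/\log n$. On this event,
$$\|\hat M-Tx\|_2\le\|T\|\,\|P(\hat x-x)\|_2+\|T(I-P)x\|_2\le2\delta d\sqrt n,$$
which is clause 2.

Since $x$ is a matching, the minimizer $X$ satisfies $\|P(X-x)\|_2\le2\sqrt n/Q$. By (1), $Q\sqrt R\le n^{1/80}$. Lemma 5 and Markov's inequality then give $\|P(\sigma-x)\|_2\le3\sqrt n/Q$, except with probability $O(1/\log n)$. Hence
$$\|T(\sigma-x)\|_2\le12\lambda^2\sqrt n/Q+2\delta d\sqrt n\le3\delta d\sqrt n.$$
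Clause 3 follows from $\langle\sigma,T\sigma\rangle-\langle x,Tx\rangle=\langle\sigma+x,T(\sigma-x)\rangle$. ∎

**PROOF OF THEOREM 1.** Put $\eta=\epsilon^2/50$ and trim both graphs by Lemma 1. Run the basic algorithm with
$$d'=2d/\eta,\qquad\lambda'=2\lambda/\eta,\qquad\delta=\eta^2/2,$$
so that $\delta d'=\eta d$. Then
$$Q=\frac{48\lambda^2}{\eta^5d}\le\Big(\frac{\lambda^2}{\epsilon d}\Big)^{44}.$$
For large $C$, the assumption $K\le d$ gives $2/\eta\le Q\le n^{\alpha/2}$. Thus $n^\alpha\le d'\le n^{1-\alpha/2}$ and $\ell\le3/\alpha$. It follows that $Q^{400\ell}\le K\le d'$, so Proposition 1 applies and there are enough seeds.

Let $H'$ consist of the edges of $H$ that survive both trimmings and whose endpoints have their true pairs in $\mathcal C$. At most $4\eta dn$ edges of $H$ are missing from $H'$.

(a) Let $r_i$ be the largest absolute entry of $\hat M-Tx$ in row $i$, or zero if the row is empty. By clause 2, $\sum_ir_i\le2\eta dn$. Suppose that $i$ is $\epsilon$-distinctive and
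$$\deg_H(i)-\deg_{H'}(i)+2r_i<\epsilon d.\tag{5}$$
Then $\deg_{H'}(i)>0$, so $(i,i)\in\mathcal C$. For every other candidate $(i,j)$,
$$\hat M_{ii}\ge\deg_{H'}(i)-r_i>M_{ij}+r_i\ge\hat M_{ij}.$$
Thus $(i,i)$ is the unique maximum of its row. The left side of (5) sums to at most $12\eta dn$, so (5) fails for at most $\epsilon n/4$ nodes.

(b) The matching $\sigma$ preserves at least
$$\tfrac12\langle\sigma,T\sigma\rangle\ge|E(H')|-3\eta dn\ge|E(H)|-7\eta dn$$
edges. Extend it to a bijection arbitrarily.

(c) Let $S$ be the set of nodes with wrong guesses, so $|S|\le\epsilon n/4$. Replace all guesses simultaneously, choosing for $i$ a node $j$ that maximizes $|\{u\in N_1(i):\hat\pi(u)\in N_2(j)\}|$.

This count differs from $M_{ij}$ by at most $|N_1(i)\cap S|$. Each node in the new error set $S'$ therefore has at least $\epsilon d/2$ neighbors in $S$. By compactness,
$$\frac{\epsilon d}2|S'|\le\frac dn|S||S'|+\lambda\sqrt{|S||S'|}.$$
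Hence $|S'|\le(4\lambda/(\epsilon d))^2|S|\le|S|/2$, where the last step uses (3). After $O(\log n)$ rounds no error remains. ∎

**PROOF OF THEOREM 2.** Let $\pi$ be an optimal bijection. Its preserved edges form a subgraph $H$ of $G_1$, which is compact. Draw $a_0=\lceil K\log^3n\rceil$ nodes, run the algorithm for each of their $n^{a_0}$ possible images, and keep the best output. One run has the seeds of $\pi$, and Theorem 1(b) applies to it. The edit distance is $|E(G_1)|+|E(G_2)|$ minus twice the optimum. ∎

**PROOF OF THEOREM 3.** Run the basic algorithm with $A=B=H=G$ and $\delta=\epsilon^2/50$, using the colored nodes as seeds. As in the proof of Theorem 1(a), $(i,i)$ is the unique maximum of its row for all but $\epsilon n/4$ nodes.

Consider the arrays that are constant on each product of two final color classes. They include the marks of every batch. They are closed under spreads, because the coloring is stable. They are also closed under linear combinations, products, thresholds and the deletion of long rows. Since $TP$ is a polynomial in $T$, they include $1_{\mathcal C}$ and $\hat M$. A node whose true pair is a unique row maximum is therefore alone in its class.

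Let $S$ be the set of nodes that are not alone in their class, so $|S|\le\epsilon n/4$. If $i\ne j$ have the same color, they have the same neighbors outside $S$. Each node of $S$ thus has at least $\epsilon d$ neighbors in $S$, and
$$\epsilon d|S|\le d|S|^2/n+\lambda|S|.$$
By (3), this forces $S=\emptyset$. An automorphism is then determined by the images of the colored nodes. ∎

### 5.4 Interpretation of the Bounds

The term $\log n/\log d$ in $\ell$ is the typical distance in a good expander. The seed bound is exponential in $\ell$ and otherwise only polylogarithmic in $n$. This gives a quantitative form to the intuition of [1]. The theorem concerns our algorithm, and does not assert that the original PGM rule succeeds.

The parameters need not be fixed. For fixed $\alpha$, the number of seeds remains polylogarithmic when $\lambda/\sqrt d$ and $1/\epsilon$ are polylogarithmic. It is $n^{o(1)}$ when both are $n^{o(1)}$. Condition (3) does, however, exclude bounded degrees, dense graphs and weak expanders.

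We do not know whether the power $\log^3n$ can be lowered. A constant number of seeds in Theorem 1(c) would give a randomized polynomial-time isomorphism test for projective planes. The best bound we know for that problem is Miller's $n^{O(\log\log n)}$ [14].

## 6. EXAMPLES

Our constants are large, so we give analytic examples rather than simulations. In this section $\alpha$ is fixed.

### 6.1 Edge Sampling from a Fixed Network

Let $G$ be $d$-regular with $n^\alpha\le d\le n^{1-\alpha}$ and nontrivial eigenvalues $O(\sqrt d)$. Suppose that distinct nodes share at most $(1-c)d$ neighbors, for a fixed $c>0$. Let $G_1,G_2$ sample its edges independently with any fixed probability $s>0$, as in [1].

Each $M_{ij}$ is binomial. Its mean is $s^2d$ if $j=i$, and at most $(1-c)s^2d$ otherwise. By Hoeffding's inequality, every node is $(cs^2/2)$-distinctive with high probability. Theorem 1(c) gives exact recovery from $O(\log^3n)$ seeds for every such $G$.

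### 6.2 Adversarially Edited Random Graphs

For $n^\alpha\le np\le n^{1-\alpha}$, the graph $G(n,p)$ is $(2np,O(\sqrt{np}))$-compact with high probability. This follows from Chernoff's inequality for the degrees and the bound $\|A-pJ\|=O(\sqrt{np})$ [19].

On this one event, Theorems 1 and 2 cover every second graph with $O(n^2p)$ edges. That graph may be constructed with full knowledge of the first, provided that the seeds are drawn afterward.

### 6.3 Symmetric Designs

A symmetric $2$-$(v,r,\mu)$ design has an $r$-regular bipartite incidence graph on $2v$ nodes, with eigenvalues $\pm r$ and $\pm\sqrt{r-\mu}$. This graph is $(2r,\sqrt{2r})$-compact.

Suppose that $\mu\ge1$ and $r\le v^{1-\alpha}$. The identity $r(r-1)=\mu(v-1)$ gives $r\ge\sqrt v$ and $\mu=o(r)$. By Theorem 3, every such design has at most $\exp(O(\log^4v))$ automorphisms, even when $\mu$ is a power of $v$.

## 7. CONCLUSION

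For degrees between $n^\alpha$ and $n^{1-\alpha}$, a near-optimal eigenvalue bound can replace both the random graph and the random noise in seeded matching. Polylogarithmically many random seeds then suffice, in polynomial time, to identify almost all distinctive nodes and to preserve almost as many edges as the true correspondence.

Two questions remain. One is whether polylogarithmically many seeds still suffice when $\lambda=d^{1/2+c}$ for a fixed $c>0$. The other is whether a similar deterministic condition covers the heavy-tailed networks in the experiments of [1].

## APPENDIX

### Proof of Lemma 3

Since $\ell=N^2/(\Delta(N-\Delta))$, the choice of $k$ gives
$$N>\kappa\ge12\,\Gamma\,\frac N{N-\Delta}\ge12\,\Gamma .$$
The *overflow* of a product is $\max(0,y+y'-N)$. Let $\phi$ be the total overflow in a schedule. The recursions give
$$y-h=\kappa L-\gamma w-\phi.\tag{6}$$

Call a schedule *sound* if every subschedule, including itself, has $y\ge0$ and $\phi\le3\Gamma L$, and every proper subschedule has $h>0$.

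In a sound schedule, at most $N/\Delta$ consecutive spreads follow each of the $2L-1$ leaves and products. Hence $w\le3LN/\Delta$. Together with (6), this gives
$$5\gamma w\le\Gamma L,\qquad y-h\ge(\kappa-4\Gamma)L\ge\tfrac23\kappa L\ge8\Gamma L.\tag{7}$$
If also $h>0$, then $y-h<N$, and so
$$\Gamma L\le N-\Delta.\tag{8}$$

It suffices to find a sound schedule that ends with a spread and has $h\le0$ and $y\ge\Gamma L$. The other assertions then follow from (7), and from (8) applied before the last spread.

*Runs.* A *source* is a sound schedule with $y=N$ and $h>0$. A leaf is a source. A *hair* is the spread of a leaf. If a hair has $h\le0$, it is the required schedule, by (8). Assume from now on that hairs have $h>0$.

A *run* starts from a source and repeats the following step while $h>0$:

> If $y\ge\Delta$, spread. Otherwise, take the product with a hair.

These products have no overflow and increase $h$. Every schedule in a run is therefore sound. By (7) and (8) the run ends, and its last step is a spread.

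The sequence of operations and the values of $y$ are the same for every source. Changing the source shifts all values of $h$ by a constant, and so affects only when the run stops.

A run *succeeds* if it ends with $y\ge\Gamma L$. By (8), a run that ends at its first step succeeds.

*Restarts.* Let $S_1$ be a leaf. Suppose that the run from the source $S_i$ fails, after using $t_i$ hairs and ending at $y=\xi_i$. Let $R_i$ be its schedule just before the last spread. Define
$$S_{i+1}=R_i\circ\operatorname{spread}(S_i),$$
where the second factor is a separate copy with its own leaves.

Both factors are sound and have $h>0$. For the second factor, this holds because the run did not end at its first step. Their values of $y$ are $\xi_i+\Delta$ and $N-\Delta$. So $S_{i+1}$ has $y=N$ and $h>0$. Writing $L_i,\phi_i,h_i$ for the parameters of $S_i$, we have
$$L_{i+1}=2L_i+t_i,\qquad\phi_{i+1}=2\phi_i+\xi_i,\qquad\xi_i<\Gamma(L_i+t_i).\tag{9}$$

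*The overflow stays small.* Suppose that $S_1,\dots,S_r$ are sources whose runs all fail. We show that $\phi_{r+1}\le3\Gamma L_{r+1}$, so that $S_{r+1}$ is a source.

For $i<r$, (6), (7) and (9) give
$$N-h_{i+1}\ge\tfrac23\kappa L_{i+1}\ge\kappa L_i\ge N-h_i.$$
Thus run $i+1$ stops no later than run $i$. For $2\le i\le r$, it follows that $t_i\le t_1<L_2\le L_i$. Hence
$$L_{i+1}\le3L_i,\qquad\xi_i<2\Gamma L_i.$$

Let $2\le i<r$, and consider run $i$ at the step where run $i+1$ stops. At that step $y=\xi_{i+1}<6\Gamma L_i$, whereas (7) gives $y-h\ge8\Gamma L_i$. So $h<0$, and run $i$ stops at the same step. Therefore
$$\xi_2=\dots=\xi_r<2\Gamma L_2.$$
Since $L_{i+1}\ge2L_i$, (9) yields
$$\frac{\phi_{r+1}}{L_{r+1}}\le\sum_{i=1}^r\frac{\xi_i}{L_{i+1}}\le\Gamma+\sum_{i\ge2}\frac{2\Gamma L_2}{2^{i-1}L_2}=3\Gamma.$$

Every failed run thus produces a new source with at least twice as many leaves. By (8), this cannot continue indefinitely, so some run succeeds. All schedules in the construction have $O(\log n)$ nodes, so it takes polynomial time. ∎

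### Proof of Lemma 5

By the Birkhoff–von Neumann theorem, write $X$ as a convex combination of matchings. Draw $2^t$ of them independently, where $n\le2^t<2n$. Their mean $\bar X$ satisfies $\mathbb E\|\bar X-X\|_2^2\le1$. We merge them in pairs, in $t$ rounds, until one remains.

The symmetric difference of two matchings consists of disjoint paths and cycles. Delete $O(\sqrt n)$ pairs so that each component has at most $\sqrt n$ pairs. This moves the mean of the two matchings by $O(n^{1/4})$ in Euclidean norm. Keep their common pairs. On each component, keep the pairs of one of the two matchings, chosen by an independent fair coin.

The result is a matching. It differs from the mean after the deletions by $\sum_c\pm Z_c$, with independent signs. The vectors $Z_c$ have disjoint supports and satisfy $\|Z_c\|_2^2\le\sqrt n$. Hence
$$\mathbb E\Big\|P\sum_c\pm Z_c\Big\|_2^2=\sum_c\|PZ_c\|_2^2\le\sqrt n\,\operatorname{tr}P\le R\sqrt n.$$
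By the triangle inequality, each round moves the projection of the overall mean by $O(\sqrt R\,n^{1/4})$ in expectation. Summing over the $t=O(\log n)$ rounds proves the lemma. ∎

## REFERENCES

[1] L. Yartseva and M. Grossglauser. On the performance of percolation graph matching. *COSN*, 2013.

[2] A. Narayanan and V. Shmatikov. De-anonymizing social networks. *IEEE Symposium on Security and Privacy*, 2009.

[3] E. Kazemi, S. H. Hassani and M. Grossglauser. Growing a graph matching from a handful of seeds. *PVLDB*, 2015.

[4] E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262.

[5] B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. arXiv:1805.02349.

[6] C. Mao, Y. Wu, J. Xu and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313.

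[7] J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv preprint, 2023.

[8] T. Ameen and B. Hajek. Robust graph matching when nodes are corrupt. arXiv:2310.18543.

[9] S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

[10] A. Dahan, M. Grohe, D. Neuen and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.

[11] R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

[12] L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

[13] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

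[14] G. L. Miller. On the $n^{\log n}$ isomorphism technique. *STOC*, 1978.

[15] A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 2011.

[16] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani and N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.

[17] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[18] M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.

[19] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 2005.
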